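# A SHORT PROOF OF VENTER'S STOCHASTIC APPROXIMATION THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Consider a random sequence in a real separable Hilbert space which satisfies

$$X_{n+1}=T_n+U_n, \tag{1}$$

where $T_n$ is known at time $n$, and the errors $U_n$ have summable second moments and absolutely summable conditional means. The main theorem of Venter [10] says that if the steps $X_n\mapsto T_n$ draw the sequence towards a ball, in the sense of (8) below, then almost surely its distance from that ball tends to zero. His second theorem is the corresponding statement in mean square, under stronger conditions.

Results of this kind begin with Dvoretzky [3]. Shorter proofs were found by Wolfowitz [11] and by Derman and Sacks [1], whose method rests on a lemma about recursive inequalities. That method is followed by Venter, by the formal proof in [8], and recently by Jiang and Xiao [5]. Robbins and Siegmund [7] obtain a Hilbert space version from their theorem on almost supermartingales; see also [4] and [6].

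The proof given here needs neither that lemma nor that theorem. Whatever $T_n$ may be, and for any $a>0$,

$$\|X_{n+1}\|^2\le e^{W_n}\max[a,\|T_n\|^2],$$

where $\sum W_n$ converges almost surely. Rescaling $\|X_n\|^2$ by factors which tend to one therefore removes the noise altogether, and what remains is a monotone sequence. This proves Venter's main theorem in full, with two of its hypotheses dropped (Theorem 1).

Integration over the level $a$ gives the mean square theorem, with a supremum inside the expectation and with an index in its moment condition corrected (Theorem 2). Venter's third theorem, an application of the first two, is false as printed. We give a counterexample and prove it under an added sign condition (Theorem 3).

**2. Preliminaries.** Throughout, $H$ is a real separable Hilbert space and $\{\mathcal B_n\}$ is an increasing sequence of $\sigma$-fields in a probability space. The random elements $X_n$ and $T_n$ of $H$ are $\mathcal B_n$-measurable and satisfy (1), so $U_n$ is $\mathcal B_{n+1}$-measurable. (In [10] measurability is required only from $n=2$ on; one may then start the sequence there.) We write $\mu_n=E[U_n\mid\mathcal B_n]$ and always assume

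$$\sum E\|U_n\|^2<\infty,\qquad \sum\|\mu_n\|<\infty\quad\text{a.s.} \tag{2}$$

The centre $\theta$ of the ball is taken to be $0$, which is achieved by subtracting $\theta$ from both $X_n$ and $T_n$.

We quote two textbook facts ([2], Chapter VII). Let $D_n$ be real and $\mathcal B_{n+1}$-measurable, with $E[D_n\mid\mathcal B_n]=0$ and $\sum ED_n^2<\infty$. Then $\sum D_n$ converges a.s., and Kolmogorov's inequality holds:

$$P\Big(\sup_{n\ge m}|D_m+\cdots+D_n|>1\Big)\le\sum_{n\ge m}ED_n^2. \tag{3}$$

Only the first fact is used for Theorem 1.

LEMMA. *For a constant $a>0$ put*

$$v_n=\frac{T_n}{\max[a,\|T_n\|^2]},\qquad W_n=2(v_n,U_n)+\frac{\|U_n\|^2}{a}. \tag{4}$$

*Then $\sum W_n$ converges a.s., and for every $n$*

$$\|X_{n+1}\|^2\le e^{W_n}\max[a,\|T_n\|^2]. \tag{5}$$

PROOF. With $R_n=\max[a,\|T_n\|^2]$,

$$\|X_{n+1}\|^2=\|T_n\|^2+2(T_n,U_n)+\|U_n\|^2\le R_n(1+W_n)\le R_ne^{W_n}.$$

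The vector $v_n$ is $\mathcal B_n$-measurable and $\|v_n\|\le a^{-1/2}$. Hence $D_n=(v_n,U_n-\mu_n)$ is $(v_n,U_n)$ minus its conditional mean, and

$$ED_n^2\le E\big(\|v_n\|^2\|U_n\|^2\big)\le a^{-1}E\|U_n\|^2. \tag{6}$$

So $\sum D_n$ converges a.s. In the decomposition

$$W_n=2D_n+2(v_n,\mu_n)+a^{-1}\|U_n\|^2 \tag{7}$$

the last two terms are a.s. absolutely summable, by (2). ∎

**3. Main results.**

THEOREM 1. *Assume (2) and let $\alpha>0$. Suppose that for almost every $\omega$ there are an integer $N\ge0$ and real numbers $\beta_n,\gamma_n$, which may depend on $\omega$ in any manner, such that*

(i) *for $n>N$ we have $\gamma_n\ge0$ and*

$$\|T_n\|^2\le\max[\alpha,\ (1+\beta_n)\|X_n\|^2-\gamma_n]; \tag{8}$$

(ii) *$\beta_n\ge0$ and $\sum\beta_n<\infty$;*

(iii) *$\sum\gamma_n=\infty$ if $\sup_n\|X_n\|<\infty$.*

*Then $\limsup_{n\to\infty}\|X_n\|^2\le\alpha$ a.s.*

PROOF. Take $a=\alpha$ in the Lemma, and fix an $\omega$ at which $\sum W_n$ converges and (i)–(iii) hold. By (5) and (8), for $n>N$,

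$$\|X_{n+1}\|^2\le e^{W_n}\max[\alpha,\ e^{\beta_n}\|X_n\|^2-\gamma_n]. \tag{9}$$

Put

$$p_n=\exp\sum_{k\ge n}(W_k+\beta_k),\qquad q_n=p_{n+1}e^{W_n}=p_ne^{-\beta_n},\qquad z_n=p_n\|X_n\|^2.$$

Then $p_n\to1$ and $q_n\to1$. Multiplying (9) by $p_{n+1}$ gives $z_{n+1}\le\max[q_n\alpha,\ z_n-q_n\gamma_n]$. Thus for any $\alpha'>\alpha$ there is an $n_0>N$ such that

$$z_{n+1}\le\max[\alpha',\ z_n-\tfrac12\gamma_n],\qquad n\ge n_0. \tag{10}$$

In particular $\max[\alpha',z_n]$ is non-increasing from $n_0$ on. So $\{X_n\}$ is bounded, and $\sum\gamma_n=\infty$ by (iii). If $z_n>\alpha'$ for all $n>n_0$, then (10) would force $z_n\to-\infty$. Hence $z_n\le\alpha'$ for some $n>n_0$, and by monotonicity for all later $n$. Since $p_n\to1$ and $\alpha'>\alpha$ was arbitrary, the theorem follows. ∎

REMARKS. (i) In Theorem 1 of [10], $T_n,\beta_n,\gamma_n$ are functions of $(x_1,\dots,x_n,\omega)$, and (i)–(iii) are required along every sequence $\{x_n\}$. Evaluating them at $x_n=X_n(\omega)$ gives our hypotheses. The further assumptions made there, that $\beta_n\le K_1$ and that $[n>N]\in\mathcal B_n$, are not needed.

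(ii) Dvoretzky's original condition is $\|T_n\|\le\max[\alpha_n,(1+\beta_n)\|X_n\|-\gamma_n]$, with non-negative coefficients, $\alpha_n\to0$, $\sum\beta_n<\infty$ and $\sum\gamma_n=\infty$. Once $\alpha_n\le\epsilon$ it implies $\|T_n\|^2\le\max[\epsilon^2,(1+\beta_n)^2\|X_n\|^2-\epsilon\gamma_n]$. So Theorem 1 gives $X_n\to0$ a.s. in that case.

THEOREM 2. *In Theorem 1, suppose also that $N$ is non-random, that $\sum\beta_n\le K$ a.s. for a constant $K$, and that*

$$E\|X_{N+1}\|^2<\infty,\qquad E\Big(\sum\|\mu_n\|\Big)^2<\infty. \tag{11}$$

*Then $Y=\sup_{n>N}\|X_n\|^2$ is integrable, and*

$$\limsup_{n\to\infty}E\|X_n\|^2\le\lim_{n\to\infty}E\sup_{k\ge n}\|X_k\|^2\le\alpha. \tag{12}$$

PROOF. By Theorem 1 and dominated convergence it suffices to show that $EY<\infty$. Let $m=N+1$ and $C=e^{K+7}$. The variable

$$Z=\max\Big[\alpha,\ \|X_m\|^2,\ \sum\|U_n\|^2,\ \Big(\sum\|\mu_n\|\Big)^2\Big]$$

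is integrable by (2) and (11).

Apply the Lemma at an arbitrary level $a>0$, and consider the event on which $Z\le a$ and $|D_m+\cdots+D_n|\le1$ for all $n\ge m$. There (7) gives $\sum_{k=j}^nW_k\le4+2+1=7$ whenever $m\le j\le n$. Also, (5) and (8) give

$$\|X_{n+1}\|^2\le e^{W_n+\beta_n}\max[a,\|X_n\|^2],\qquad n\ge m.$$

Starting from $\|X_m\|^2\le a$, we find by induction that

$$\|X_{n+1}\|^2\le a\max_{m\le j\le n}\exp\sum_{k=j}^n(W_k+\beta_k)\le Ca.$$

Thus $Y\le Ca$ a.s. on this event. By (3) and the first inequality in (6),

$$P(Y>Ca)\le P(Z>a)+\sum_{n\ge m}E\,\frac{\|T_n\|^2\|U_n\|^2}{(\max[a,\|T_n\|^2])^2}. \tag{13}$$

Now $\int_0^\infty t\,(\max[a,t])^{-2}\,da$ equals $2$ for $t>0$ and $0$ for $t=0$. Integrating (13) over $a$ therefore gives

$$EY\le C\Big(EZ+2\sum E\|U_n\|^2\Big)<\infty.\qquad∎$$

REMARKS. (i) Theorem 2 of [10] takes the $\beta_n$ non-random and assumes $\sum(E\|\mu_n\|^2)^{1/2}<\infty$. By Minkowski's inequality this implies the second condition in (11).

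(ii) The moment condition is printed in [10] as $E\|X_N\|^2<\infty$, and the proof there uses (8) at $n=N$. With that understanding $E\|X_{N+1}\|^2<\infty$, so Theorem 2 contains the result. Some such understanding is necessary. On the real line take $N=1$, $X_1=0$, $U_n=0$, $T_1=\xi$ with $E\xi^2=\infty$, and $T_n=(1-1/n)X_n$ for $n\ge2$. Then (8) holds for $n>1$ with $\beta_n=0$ and $\gamma_n=\alpha/n$, but $X_{n+1}=\xi/n$ is never square integrable.

THEOREM 3. *Assume (2), and let $T_n=X_n-S_n(X_n,\omega)$. Suppose that, outside one null set of $\omega$,*

(a) *$\|S_n(x,\omega)\|^2\le b_n\|x\|^2+d_n$ for all $x$ and $n$, where $\{b_n\},\{d_n\}$ are summable sequences of non-negative constants;*

(b) *for each $\epsilon\in(0,1)$ the numbers $c_n(\epsilon)=\inf_{\epsilon\le\|x\|\le1/\epsilon}2(x,S_n(x,\omega))$ are non-negative for $n>N_\epsilon(\omega)$, and $\sum c_n(\epsilon)=\infty$;*

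(c) *$(x,S_n(x,\omega))\ge0$ whenever $\|x\|\ge r$ and $n>N'(\omega)$, where $r\ge1$ is a constant.*

*Here $N_\epsilon$ and $N'$ are finite. Then $X_n\to0$ a.s. If moreover $N'$ and each $N_\epsilon$ are non-random, $E\|X_1\|^2<\infty$ and $E(\sum\|\mu_n\|)^2<\infty$, then $E\|X_n\|^2\to0$.*

PROOF. Fix $0<\epsilon<1/r$ and put $\beta_n=b_n+d_n/\epsilon^2$. If $\|X_n\|\le\epsilon$, let $\gamma_n=1$; then (a) gives $\|T_n\|\le2\epsilon$ as soon as $\beta_n\le1$. Otherwise let $\gamma_n=2(X_n,S_n(X_n,\omega))$; then (a) gives $\|T_n\|^2\le(1+\beta_n)\|X_n\|^2-\gamma_n$. So (8) holds with $\alpha=4\epsilon^2$ beyond a non-random index.

By (b) and (c), $\gamma_n\ge0$ for $n>\max[N_\epsilon,N']$. If $\sup\|X_n\|\le1/\eta$ with $0<\eta\le\epsilon$, then $\gamma_n\ge\min[1,c_n(\eta)]$, so $\sum\gamma_n=\infty$. Hence Theorem 1 applies. Under the additional conditions, (a) and (2) show inductively that every $X_n$ is square integrable, and Theorem 2 applies too. Now let $\epsilon$ tend to $0$ along a sequence. ∎

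REMARKS. Theorem 3 of [10] has (a) and a slightly stronger form of (b). Its mean square part needs the moment condition on $X_1$ to be supplied. It does not have (c), and without (c) it fails. On the real line take $U_n=0$, $X_1=1$, and

$$S_n(x)=x/n\quad\text{if }|x|<n,\qquad S_n(x)=-x/n\quad\text{if }|x|\ge n.$$

Then $b_n=n^{-2}$, $d_n=0$, and $c_n(\epsilon)=2\epsilon^2/n$ for $n>1/\epsilon$. All the printed hypotheses hold, yet $X_n=n$. The gap in the proof in [10] is that the index beyond which $\gamma_n\ge0$ depends on a bound for the sequence, while Theorem 1 needs such an index before boundedness is known. Condition (c) provides it.

**4. Concluding remarks.** Reducing the noise to a convergent scalar series is the idea of Derman and Sacks [1]. The closest precursor of our Lemma is Venter's use of $2(T_n,U_n)/\|X_n\|^2$ as a perturbation of $\beta_n$. Removing factors $1+\beta_n$ by means of their products is a standard device, found for instance in [7], and so is integrating a tail bound to obtain a moment. A maximal inequality related to Theorem 2, for recursions with predictable linear contractions, is Theorem 3.1 of [9]. We know [4] only through the accounts in [6] and [8].

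The saving comes from the denominator $\max[a,\|T_n\|^2]$. It makes $v_n$ bounded and (5) valid without any hypothesis on $T_n$. There is therefore no division into cases according to the position of $T_n$, no indicator of $[n>N]$, and no lower bound for $\|X_n\|$ to establish. Because the noise appears as an exponential outside the maximum, it cancels exactly. The lemma on recursive inequalities needed in [1], [5] and [10] is thus replaced by the few lines after (10).

The route of [7] goes through the squared distance from a ball. It needs a truncation of $T_n$, a conditional estimate for that distance, and the almost supermartingale theorem, which is formulated for adapted coefficients and does not itself give convergence in mean square. Here the only conditional expectation taken is that of $(v_n,U_n)$, and the same inequality (5) yields both kinds of convergence. In particular, the single estimate (13) replaces the truncation and first-entrance decomposition in (46)–(68) of [10].
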